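# Adaptive PI Passivity-based Control with a General Input Matrix: The Exact Dissipation Threshold for Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns global set-point regulation of nonlinear plants of unknown order and dynamics. The plants have a known constant input matrix, a stable open-loop equilibrium, and a convex storage function whose actuated part is separable and known up to positive weights. Their incremental dissipation is positive definite, nondegenerate at the set point, and bounded below at infinity by a multiple of the power $\alpha$ of the storage gradient. Let $\kappa$ be the dimension of the span of those rows of the input matrix that are combinations of the other rows. We prove that *one controller can regulate all such plants, for every choice of the known data, if and only if $\kappa=0$, or $\kappa=1$ and $\alpha\ge0$, or $\kappa\ge2$ and $\alpha\ge1$*. The first case is solved by a known fixed PI, and the other two by an adaptive PI that is retuned finitely many times. Below the threshold we construct a one-parameter family of smooth plants with quadratic storage that no causal controller can regulate, even if it knows the family and measures the full state. The results are applied to port-Hamiltonian systems and thermal processes.

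## I. INTRODUCTION

PI controllers are attractive because they can move a plant to a new operating point without a model. Passivity explains when this works globally: a PI wrapped around the passive output of the incremental model is stabilizing for all positive definite gains [2]. This scheme, called PI passivity-based control (PI–PBC), does not need the constant input $u^*$ that assigns the equilibrium. It does need the passive output, which depends on the plant parameters.

Aranovskiy, Ortega and Cisneros [1] removed this dependence when the $n\times m$ input matrix has $n-m$ zero rows. The condition is restrictive, since it fails as soon as a single input acts on two coordinates. They argued that it is necessary, by showing that their Lyapunov construction breaks down without it. They also left the design of an adaptive PI open, observing that the unknown passive output and the unknown $u^*$ multiply each other in the analysis.

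We ask whether these obstacles belong to the method or to the problem. We give the answer for every input matrix of full column rank, under the following assumptions.

- **A1.** The plant and its order are unknown. The input matrix is constant and known, and the actuated coordinates are measured.
- **A2.** The open-loop equilibrium has a convex Lyapunov function of the form used in [1], with positive definite Hessian at the set point.
- **A3.** The incremental dissipation is positive definite, at least quadratic near the set point, and at least of order $\alpha$ in the storage gradient at infinity.

Call a nonzero row of the input matrix *redundant* if it is a linear combination of the other rows, and let $\kappa$ be the dimension of the span of the redundant rows. The case treated in [1] is $\kappa=0$. The table shows when one controller can serve all the plants, for every choice of the known data.

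| | Fixed PI | Adaptive PI | Any causal controller |
|---|---|---|---|
| $\kappa=0$ | every $\alpha$ [1] | not needed | every $\alpha$ |
| $\kappa=1$ | never | iff $\alpha\ge0$ | iff $\alpha\ge0$ |
| $\kappa\ge2$ | never | iff $\alpha\ge1$ | iff $\alpha\ge1$ |

The main contribution is the last column. With enough dissipation the zero rows can be dispensed with. With less, they are necessary for every control method. The proof of necessity uses plants with four un-actuated coordinates that respond identically until the controller visits a small, parameter-dependent region. Searching for this region stores energy irreversibly, and the region shrinks as the energy grows.

Earlier adaptive designs assume that the passive output is known [3], estimate one parameter of an otherwise known model [4], or require a parameterized dissipation and interval excitation [5]. Exact regions of fixed PI gains are available for fully actuated first-order plants [6]. Our adaptive law combines the dense search of Mårtensson [7], [8] with low-gain integral control [9], [10] and projection [11], [12]. The new ingredient on this side is an interpolation between the open-loop and incremental storage functions, which lowers the threshold from $1$ to $0$ when $\kappa=1$.

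On the negative side, Pomet [13] showed that Mårtensson's theorem does not extend to general nonlinear plants. Critical exponents for the capability of feedback were found by Guo [14]; see also [15], [16]. Those thresholds concern noisy discrete-time plants with destabilizing nonlinearities. Our plants evolve in continuous time without noise, are open-loop stable, and are each globally stabilized by a constant input.

Section II formulates the problem and Section III collects the lemmata. The main result is proved in Section IV. Section V treats fixed gains and the scope of the result, Section VI gives examples, and Section VII concludes.

**Notations.** $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $\tilde x=x-x^*$. A star denotes evaluation at $x^*$. The letters $c,C$ denote positive constants that may change from line to line. Smooth means $C^\infty$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

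## II. PROBLEM FORMULATION

### A. Regulation problem

Consider

$$\dot x=f(x)+Gu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $f$ is unknown and of class $C^1$.

**Assumption 1.** $G=\mathrm{col}(0,B)$, where $B\in\mathbb R^{p\times m}$ is known, has rank $m$ and has no zero row.

Every matrix of rank $m$ takes this form after a permutation of its rows. We write $x=\mathrm{col}(x_u,x_a)$ with $x_a\in\mathbb R^p$. We denote by $\mathcal S\subset\mathbb R^m$ the span of the redundant rows of $B$, and set $\kappa=\dim\mathcal S$. Thus $\kappa=0$ if and only if $p=m$.

A *controller* is any rule that assigns $u(t)$ to the path of $x_a$ on $[0,t]$. A *state-feedback controller* may use the path of $x$. A closed-loop solution is a locally absolutely continuous path for which the resulting $u$ is locally integrable and (1) holds almost everywhere. The controller *regulates* the plant from $x_0$ if every maximal solution starting at $x_0$ is defined on $[0,\infty)$ and tends to $x^*$.

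### B. Assumptions on the open-loop plant

**Assumption 2.** We have $f(0)=0$ and $f(x^*)+Gu^*=0$ for some $u^*$. There is a convex, positive definite $C^2$ function

$$H(x)=H_u(x_u)+\sum_{i=1}^p d_i\phi_i(x_{a,i}),\qquad d_i>0,$$

such that $\nabla^2H(x^*)>0$ and

$$Q_0(x):=-\nabla H(x)^\top f(x)\ge0 .$$

The functions $\phi_i$ and the vector $x_a^*$ are known. The order $n$ and $H_u,d_i,x_u^*,u^*$ are unknown.

Following [2], define the incremental storage and dissipation by

$$U(x)=H(x)-H^*-(\nabla H^*)^\top\tilde x,\qquad Q(x)=-\nabla U(x)^\top[f(x)+Gu^*].$$

**Assumption 3.** For a given exponent $\alpha\le2$ and some unknown $c>0$,

$$Q(x)\ge c\min\{|\nabla U(x)|^2,|\nabla U(x)|^\alpha\},\qquad x\ne x^*.$$

We call the pair $(B,\alpha)$ *solvable* if, for every choice of the $\phi_i$ and $x_a^*$, some controller regulates every plant verifying Assumptions 1–3, of every order $n\ge p$, from every initial state.

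### C. Discussion

**R1.** Apart from the general input matrix and the nondegenerate Hessian, Assumptions 1 and 2 are those of [1]. Assumption 3 is a quantitative strengthening of the conditions used there for convergence, namely $Q\ge0$ and detectability. The class of plants grows as $\alpha$ decreases.

**R2.** The controller can compute

$$\psi(x_a)=\mathrm{col}\big(\phi_i'(x_{a,i})-\phi_i'(x^*_{a,i})\big).$$

With $D=\mathrm{diag}\{d_i\}$ and $y=G^\top\nabla H$, the incremental passive output is

$$e=y-y^*=G^\top\nabla U=B^\top D\psi .$$

When $p>m$, even the subspace $\ker B^\top D$ depends on the unknown $D$.

## III. PRELIMINARY LEMMATA

### A. Storage functions

**Lemma 1.** Under Assumptions 1 and 2, the function $U$ is positive away from $x^*$, and $|\tilde x|+H\le C(1+U)$. Moreover, $|\nabla U|$ is bounded away from zero on $\{U\ge\rho\}$ for each $\rho>0$. For $\lambda\in[0,1]$, the function $W=\lambda U+(1-\lambda)H$ satisfies

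$$\dot W\le-\lambda Q+e^\top(u-\lambda u^*)+(1-\lambda)(y^*)^\top u. \tag{2}$$

*Proof.* We have $U\ge c|\tilde x|^2$ on a ball about $x^*$, and hence $U\ge c|\tilde x|$ outside it, by convexity. Since $H-U$ is affine, the first bound follows. The gradient bound follows from $U\le|\nabla U||\tilde x|$. Finally, (2) is the convex combination of $\dot U=-Q+e^\top(u-u^*)$ and $\dot H\le(e+y^*)^\top u$. ∎

### B. A countable family of PI controllers

Let $J$ be the diagonal matrix with $J_{ii}=0$ if row $i$ of $B$ is redundant and $J_{ii}=1$ otherwise. If row $i$ is not redundant, the $i$th coordinate vector lies in the image of $B$. Hence there is a unique $K_P$ with $BK_P=J$. It satisfies

$$K_P=K_PJ,\qquad e^\top K_P\psi=\psi^\top DJ\psi\ge c|J\psi|^2. \tag{3}$$

Consider the PI with a normalized and bounded integral term

$$\begin{aligned}
u&=v-K_P\psi+\frac{z}{\max\{1,|\psi|\}},\\
\dot z&=\mathrm{Proj}(z,-K_I\psi),\qquad z(0)=0,
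\end{aligned} \tag{4}$$

where

$$\mathrm{Proj}(z,h)=h-\delta^{-2}(2|z|/\delta-1)_+(z^\top h)_+\,z .$$

This map is locally Lipschitz and keeps $|z|\le\delta$. For $|z|\le\delta$ and $|z^*|\le\delta/2$,

$$|\mathrm{Proj}(z,h)|\le|h|,\qquad (z-z^*)^\top\mathrm{Proj}(z,h)\le(z-z^*)^\top h. \tag{5}$$

Fix a countable dense set $\mathcal V\subset\mathbb R^m$ whose intersection with $\mathcal S^\perp$ is dense in $\mathcal S^\perp$. A *tuning* is a triple $(v,K_I,\delta)$ with $v\in\mathcal V$, $K_I\in\mathbb Q^{m\times p}$ and $\delta\in\mathbb Q_{>0}$.

**Lemma 2.** Let Assumptions 1–3 hold with $\alpha\ge1$, or with $\kappa=1$ and $\alpha\ge0$. There are a tuning and a constant $C$, both depending on the plant, such that every solution of (1), (4) is global and

$$\sup_{t\ge0}|\tilde x(t)|+\int_0^\infty\min\{1,|\psi|\}\,dt\le C\big(1+U(x(0))\big). \tag{6}$$

*Proof.* We will take $|v-u^*|\le\delta/2$. Put $z^*=u^*-v$ and $\tilde z=z-z^*$, so that $|\tilde z|\le2\delta$. The constants below do not depend on $v$ or on small $\delta$.

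*Step 1: choice of $K_I$.* Let $f_x,\psi_x$ be the Jacobians with respect to $x$ at $x^*$. Put $P=\nabla^2H(x^*)$ and $\mathcal A=f_x-GK_P\psi_x$. Near $x^*$,

$$\dot{\tilde x}=\mathcal A\tilde x+G\tilde z+o(|\tilde x|).$$

Expanding the local inequality $Q+e^\top K_P\psi\ge c|\tilde x|^2$ gives $P\mathcal A+\mathcal A^\top P<0$. Thus $X=-\mathcal A^{-1}G$ is well defined and injective. Since $B^\top D\psi_x=G^\top P$,

$$h^\top B^\top D\psi_xXh=-(\mathcal AXh)^\top PXh\ge c|h|^2 .$$

Choose a rational $K$ so close to $B^\top D$ that $h^\top K\psi_xXh\ge c|h|^2$, and set $K_I=\mu K$. Let $\xi=\tilde x-X\tilde z$ and $V=\xi^\top P\xi+|\tilde z|^2$. Then $\dot\xi=\mathcal A\xi-X\dot z+o(|\tilde x|)$, and (5) gives

$$\dot V\le-c|\xi|^2-c\mu|\tilde z|^2+C\mu|\xi|(|\xi|+|\tilde z|)+o(V).$$

Fix a rational $\mu>0$ for which the quadratic part is negative definite. There is then $\rho>0$ with the following property: if $\delta\le\rho$, a solution that reaches $\{U\le4\rho\}$ converges exponentially from that time on, with uniform constants.

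*Step 2: choice of $v$ and $\delta$.* We show that, for small $\delta$, one can choose $v$ and $\lambda\in[1-C\delta,1]$ so that

$$\dot W\le-c\quad\text{on }\{U\ge\rho\}. \tag{7}$$

If $\alpha\ge1$, take $\lambda=1$ and any $v\in\mathcal V$ within $\delta/2$ of $u^*$. By (2) and (3), $\dot W\le-Q+C\delta|\nabla U|$. On $\{U\ge\rho\}$ we have $Q\ge c|\nabla U|$ and $|\nabla U|\ge c$. This proves (7).

If $\kappa=1$ and $\alpha\ge0$, we arrange that

$$v-\lambda u^*\in\mathcal S^\perp. \tag{8}$$

When $u^*\in\mathcal S^\perp$, take $\lambda=1$ and $v\in\mathcal V\cap\mathcal S^\perp$. Otherwise let $b$ span $\mathcal S$, with $b^\top u^*>0$. Take $v\in\mathcal V$ with $b^\top v<b^\top u^*$, and put $\lambda=b^\top v/b^\top u^*$. In both cases $v$ can be taken within $\delta/2$ of $u^*$.

By (8), the vector $B(v-\lambda u^*)$ vanishes in the redundant rows. Hence $e^\top(v-\lambda u^*)\le C\delta|J\psi|$. The integral term of (4) contributes at most $C\delta$ to $e^\top u$, and $|u|\le C(1+|J\psi|)$. Therefore (2) and (3) give

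$$\dot W\le-\lambda Q-c|J\psi|^2+C\delta(1+|J\psi|)\le-\tfrac12Q+C\delta .$$

Since $\alpha\ge0$, we have $Q\ge c$ on $\{U\ge\rho\}$, and (7) follows.

*Step 3: conclusion.* For small $\delta$ we have $U/2\le W\le C(1+U)$, and $W\le2\rho$ on $\{U\le\rho\}$. By (7), $W(t)\le\max\{W(0),2\rho\}$. Moreover, the solution reaches $\{W\le2\rho\}\subset\{U\le4\rho\}$ within time $C(1+U(x(0)))$. Lemma 1 and Step 1 now give (6). ∎

### C. Components of the counterexample

From here on $\phi_i(t)=t^2/2$, until the end of the section. For fixed $H,x^*,u^*$, the values $Q_0(x)$ and $Q(x)$ are affine in $f(x)$. Lower bounds on them therefore survive when vector fields are glued by a partition of unity. The next lemma provides a field to glue to.

**Lemma 3.** Let $H=\frac12x^\top Px$ with $P>0$, and suppose that $(y^*)^\top u^*>0$. There is a linear field $f_b$, depending continuously on $(P,u^*)$, with $f_b(x^*)+Gu^*=0$, $Q_0\ge0$ and $Q\ge c|\tilde x|^2$.

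*Proof.* Put $h=PGu^*$, so that $h^\top x^*>0$. The BFGS matrix

$$S=I-\frac{x^*(x^*)^\top}{|x^*|^2}+\frac{hh^\top}{h^\top x^*}$$

is positive definite and satisfies $Sx^*=h$. For $f_b=-P^{-1}Sx$ we obtain $Q_0=x^\top Sx$ and $Q=\tilde x^\top S\tilde x$. ∎

We next construct the un-actuated dynamics, indexed by $\gamma\in[0,1]$. On $(0,\infty)^4$ use the coordinates $(\ell,r)$ given by

$$x_{u,i}=R\exp(r_i/2),\qquad R=\exp\ell,\qquad \sum_{i=1}^4r_i=0 .$$

Put $\epsilon=\ell^{-2}$, $\nu=\ell^{-16}$ and $\mathcal O=\{|r|<1/2,\ \ell>\ell_0\}$. The number $\ell_0$ will be large. In Lemmata 4 and 5 the constants do not depend on $\gamma$ or $\ell_0$.

Peano's curve maps $[0,1]$ onto $[0,1]^3$, preserves Lebesgue measure, and is Hölder continuous with exponent $1/3$ [17]. By rescaling it we obtain a map $k$ from $[0,1]$ into the three-dimensional ball $\{|r|\le1/4\}$ such that, for all Borel sets $Z$,

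$$|k(\gamma)-k(\gamma')|\le C|\gamma-\gamma'|^{1/3},\qquad \mathrm{meas}\,k^{-1}(Z)\le C\,\mathrm{vol}\,Z. \tag{9}$$

Define

$$\Lambda_\gamma=\mathrm{diag}\{\exp(-k_i(\gamma))\},\qquad \mathcal L_\gamma=\{x_u\in\mathcal O:|r-k(\gamma)|\le6\epsilon\}.$$

One may picture four bodies exchanging heat. Their capacities are selected by a signal $\vartheta$, and $\ell$ plays the role of entropy. In plant $\gamma$, heat can leak out only in the set $\mathcal L_\gamma$.

**Lemma 4.** For large $\ell_0$ there are smooth fields $w_\circ(x_u,\vartheta)$ and $w_\gamma(x_u,\vartheta)$ on $\mathcal O\times\mathbb R$, the latter continuous in $\gamma$, with the following properties.

(i) $x_u^\top\Lambda_\gamma w_\gamma\le|\vartheta-\gamma|^2-\nu$, and $|\dot\ell|\le R^{-2}$ along $w_\gamma$.

(ii) $w_\gamma=w_\circ$ when $x_u\notin\mathcal L_\gamma$.

(iii) Let $\dot x_u=\Pi(t)w_\circ(x_u,\vartheta(t))$, with $\Pi\ge0$ and $\vartheta$ continuous, and $r(0)=0$. Then $|r|\le1/4$ and $\ell$ is nondecreasing. The set of $\gamma$ for which this trajectory meets $\mathcal L_\gamma$ has measure at most $C/\ell(0)$.

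*Proof.* Extend $k$ continuously by constants outside $[0,1]$. Let $\hat k(\vartheta,\ell)$ be its convolution with a smooth probability kernel of support radius $\epsilon^6$. Then $\hat k$ is smooth, $|\hat k|\le1/4$, and

$$\Delta:=|\hat k(\vartheta,\ell)-k(\gamma)|\le C\big(|\vartheta-\gamma|^{1/3}+\epsilon^2\big). \tag{10}$$

Put

$$\xi=r-\hat k,\quad \eta=r-k(\gamma),\quad \chi_1=\chi\Big(\frac{|\xi|}{\epsilon}\Big),\quad \chi_2=1-\chi\Big(\frac{|\eta|}{3\epsilon}\Big).$$

Define $w_\gamma$ by

$$R^2\dot r=-\epsilon^5\chi_1\xi,\qquad R^2\dot\ell=\epsilon^5\Big(\frac{\chi_1|\xi|^2}{216}-\epsilon^2\chi_2\Big), \tag{11}$$

and define $w_\circ$ by deleting the term with $\chi_2$. Property (ii) and the bound on $\dot\ell$ are immediate.

We turn to the first inequality of (i). Since $\frac12x_u^\top\Lambda_\gamma x_u=\frac12R^2\sum_i\exp\eta_i$,

$$x_u^\top\Lambda_\gamma w_\gamma=R^2\dot\ell\sum_i\exp\eta_i+\tfrac12R^2\sum_i\dot r_i\exp\eta_i .$$

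The vectors $\xi,\eta$ have zero sum and norm less than $3/4$. Hence $4\le\sum_i\exp\eta_i\le9$, and

$$\begin{aligned}
\sum_i\xi_i\exp\eta_i&\ge\sum_i\xi_i(\exp\xi_i-1)-3\Delta|\xi|\\
&\ge\tfrac13|\xi|^2-3\Delta|\xi|\ \ge\ \tfrac16|\xi|^2-14\Delta^2 .
\end{aligned}$$

Substituting (11), we obtain

$$\epsilon^{-5}x_u^\top\Lambda_\gamma w_\gamma\le7\Delta^2-\tfrac1{24}\chi_1|\xi|^2-4\epsilon^2\chi_2 .$$

At least one of the inequalities $|\xi|\ge2\epsilon$, $|\eta|\le3\epsilon$, $\Delta\ge\epsilon$ holds. In each case the right side is at most $8\Delta^2-\epsilon^2/6$. By (10) and Young's inequality,

$$x_u^\top\Lambda_\gamma w_\gamma\le|\vartheta-\gamma|^2+C\epsilon^{15/2}-\epsilon^7/6 .$$

Since $\nu=\epsilon^8$, this gives (i) for large $\ell_0$.

For (iii), note that $r^\top\dot r\le0$ when $|r|\ge1/4$. Since $\chi_1\neq0$ implies $|\xi|\ge\epsilon$, we also have

$$\dot\ell\ge\epsilon|\dot r|/216 .$$

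While $\ell\in[j,j+1]$, the path of $r$ therefore has length at most $Cj^2$. Its $6j^{-2}$-neighborhood is covered by $Cj^4$ balls of radius $7j^{-2}$, so it has volume at most $Cj^{-2}$. If the trajectory meets $\mathcal L_\gamma$, then $k(\gamma)$ lies in one of these neighborhoods. Summing over the integers $j\ge\lfloor\ell(0)\rfloor$ and applying (9) proves (iii). ∎

It remains to draw the power $|\vartheta-\gamma|^2$ from the actuated coordinates, through dynamics that do not reveal $\gamma$. This is where $\kappa$ enters. Put

$$\alpha_c=0\ \text{ if }\kappa=1,\qquad \alpha_c=1\ \text{ if }\kappa\ge2 .$$

An invertible linear change of input preserves $\kappa$ and the assumptions, so we may suppose that $B^\top B=I$. Given $a\in\ker B^\top$ and a scalar function $A(\ell)$, consider the manifold

$$\mathcal M=\{(x_u,x_a):x_u\in\mathcal O,\ x_a=Bs-A(\ell)a,\ s\in\mathbb R^m\}$$

and, on it, the system

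$$\dot x_u=\Pi(s,\ell)\,w_\gamma\big(x_u,\vartheta(s,\ell)\big),\qquad \dot s=-\sigma(s,\ell)+u. \tag{12}$$

In the coordinates $x$ this system has input matrix $G$. We take $x_u^*=0$ and

$$H_\gamma(x)=\tfrac12x_u^\top\Lambda_\gamma x_u+\tfrac12x_a^\top D_\gamma x_a .$$

**Lemma 5.** Let $\kappa\ge1$ and let $\ell_0$ be large. One can choose

- vectors $a,x_a^*$ and smooth functions $A,\sigma,\vartheta$ and $\Pi\ge0$, all independent of $\gamma$, and
- diagonal matrices $D_\gamma>0$ and vectors $u_\gamma^*$, both continuous in $\gamma$,

so that $(y^*)^\top u^*_\gamma>0$ and the drift of (12) satisfies, on $\mathcal M$,

$$Q_0\ge0,\qquad Q\ge c|x|^{\alpha_c}(\log|x|)^{-32}. \tag{13}$$

*Proof.* Row $i$ is redundant exactly when some vector of $\ker B^\top$ has a nonzero $i$th entry. Choose $a^0\in\ker B^\top$ with nonzero entries at all redundant rows. As $L$ ranges over the diagonal matrices, $B^\top La^0$ ranges over $\mathcal S$. Hence there is a linear map $L^0$ from $\mathbb R^m$ to the diagonal matrices with $B^\top L^0(g)a^0=g$ for $g\in\mathcal S$.

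Put $a=a^0/\tau$ and $L=\tau L^0$, where $\tau>0$ is small and is fixed before $\ell_0$. For a curve $g_\gamma\in\mathcal S$, chosen below, set

$$D_\gamma=I+L(g_\gamma),\qquad M_\gamma=B^\top D_\gamma B .$$

For small $\tau$ we have $D_\gamma>0$ and $\|M_\gamma-I\|\le1/4$. On $\mathcal M$ we have $y=M_\gamma s-Ag_\gamma$, and Lemma 4(i) gives

$$\begin{aligned}
Q_0&\ge y^\top\sigma-\Pi\big(|\vartheta-\gamma|^2-\nu\big)+\dot A\,x_a^\top D_\gamma a,\\
Q&\ge e^\top(\sigma-u_\gamma^*)-\Pi\big(|\vartheta-\gamma|^2-\nu\big)+\dot A\,\tilde x_a^\top D_\gamma a .
\end{aligned} \tag{14}$$

*Case $\kappa=1$.* Let $h_1\in\mathcal S$ be a unit vector, and take

$$g_\gamma=(1+\gamma)h_1,\qquad A=0,\qquad x_a^*=a,\qquad u_\gamma^*=M_\gamma^{-1}g_\gamma .$$

Then $y^*=g_\gamma$, $y=M_\gamma s$ and $e=M_\gamma(s-u_\gamma^*)$. In particular, $(y^*)^\top u_\gamma^*>0$ and $|u_\gamma^*|\ge1/2$.

For small $\tau$, the map $\gamma\mapsto h_1^\top u_\gamma^*$ is $C^1$-close to $1+\gamma$. Extending its inverse to $\mathbb R$ and composing with $h_1^\top s$ gives a smooth, globally Lipschitz function $\vartheta(s)$ with $\vartheta(u_\gamma^*)=\gamma$. Set

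$$\sigma=s,\qquad \Pi=\frac{c_0|s|^2}{1+|s|^2}.$$

For small $c_0>0$ we have $\Pi|\vartheta-\gamma|^2\le\frac14\min\{|s|^2,|s-u_\gamma^*|^2\}$. Thus (14) gives $Q_0\ge0$ and

$$Q\ge\tfrac12|s-u_\gamma^*|^2+\Pi\nu\ge c\nu .$$

The last step uses the first term when $|s|\le1/4$ and the second otherwise. Since $\ell\le\log|x|$, this proves (13).

*Case $\kappa\ge2$.* Let $h_1,h_2\in\mathcal S$ be orthonormal, and take

$$g_\gamma=\sqrt{1-\gamma^2/4}\;h_1+\tfrac\gamma2h_2,\qquad A=\nu R,\qquad x_a^*=Bh_1 .$$

Write $q=s/A$, and define the matrix $N(q)$ by $N(q)g=g-B^\top L(g)Bq$. For small $\tau$ it is invertible on $|q|\le4$. On this ball put

$$\zeta(q)=N(q)^{-1}q,\qquad F(q)=\tfrac12\big(|\zeta(q)|^2-1\big).$$

As $\tau\to0$, $F$ tends to $\frac12(|q|^2-1)$ in $C^2$. Hence $F$ is convex for small $\tau$. With $q_\gamma=M_\gamma^{-1}g_\gamma$ we have

$$y=AM_\gamma(q-q_\gamma)=AN(q)(\zeta-g_\gamma). \tag{15}$$

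In particular $\zeta(q_\gamma)=g_\gamma$, and so $F(q_\gamma)=0$. Define

$$u_\gamma^*=M_\gamma^{-1}\nabla F(q_\gamma).$$

As $\tau\to0$ we have $u_\gamma^*\to g_\gamma$ and $y^*\to h_1$, uniformly in $\gamma$. Thus $|u_\gamma^*|\le2$ and $(y^*)^\top u_\gamma^*>0$ for small $\tau$. By (15) and convexity,

$$y^\top u_\gamma^*\le AF(q),\qquad |q|\le4. \tag{16}$$

*On the region $|q|<4$,* take

$$\beta=\chi(3+32F/\nu),\qquad \sigma=\beta N^{-\top}\zeta,\qquad \Pi=\beta A/8,\qquad \vartheta=2h_2^\top\zeta .$$

By (15) and $|g_\gamma|=1$,

$$y^\top\sigma=A\beta\big(F+\tfrac12|\zeta-g_\gamma|^2\big),\qquad \Pi|\vartheta-\gamma|^2\le\tfrac12A\beta|\zeta-g_\gamma|^2 .$$

Moreover, $|\dot A|\le A\Pi R^{-2}$ and $|x_a|+|\tilde x_a|\le CA$. The last terms in (14) are therefore at most $C\Pi\nu^2\le\Pi\nu/2$ in absolute value. Since $\beta=0$ when $F\le-\nu/16$,

$$Q_0\ge A\beta(F+\nu/16)\ge0 .$$

The quantity $(y^*)^\top(\sigma-u_\gamma^*)$ is bounded, and $\beta=1$ when $F\ge-\nu/32$. Using (16), we obtain

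$$Q\ge A\big[\beta\nu/16-(1-\beta)F\big]-C\ge A\nu/32-C .$$

Here $|x|\le CR$, and $A\nu=\nu^2R$ is large. Hence $Q\ge c\nu^2|x|$.

*On the region $|q|\ge2$,* take $\Pi=0$ and $\sigma=18q/|q|$. We have $y^\top q/|q|\ge|s|/4$ and $|y|\le7|s|/4$. Hence $Q_0\ge0$ and $Q\ge|s|-C$. Since $|s|\ge2\nu R$ and $|x|\le C(R+|s|)$, we again get $Q\ge c\nu^2|x|$.

Finally, combine the two choices of $(\sigma,\Pi)$ with the weights $1-\chi(|q|-1)$ and $\chi(|q|-1)$, and extend $\vartheta$ smoothly from $|q|\le3$. Both $Q_0$ and $Q$ are affine in $(\sigma,\Pi)$, so (13) holds on all of $\mathcal M$. ∎

## IV. THE DISSIPATION THRESHOLD

**Proposition 1 (main result).** Let $B$ verify Assumption 1 and let $\alpha\le2$. The pair $(B,\alpha)$ is solvable if and only if one of the following holds:

(i) $\kappa=0$;

(ii) $\kappa=1$ and $\alpha\ge0$;

(iii) $\kappa\ge2$ and $\alpha\ge1$.

*Proof.* Case (i) is due to [1]. With $u=-B^{-1}\psi+z$ and $\dot z=-B^{-1}\psi$, the proper function $U+\frac12(z-u^*)^\top B^\top DB(z-u^*)$ has derivative $-Q-\psi^\top D\psi$. LaSalle's principle gives global asymptotic stability. Cases (ii) and (iii) are Proposition 2 below, and necessity follows from Proposition 3. ∎

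### A. The adaptive PI

List the tunings in a sequence in which each one occurs infinitely often, and put

$$\omega(E)=\max\{|\psi(x_a)|:|x_a-x_a^*|\le E\}.$$

Stage $j$ starts at time $t_j$, with $t_1=0$. At that time the controller resets $z$ to zero and computes

$$E_j=j\Big(1+\int_0^{t_j}|\psi|(1+|u|)\,dt\Big).$$

It then applies (4) with the $j$th tuning until the first time $t_{j+1}$, if there is one, at which

$$\int_{t_j}^{t_{j+1}}|\psi|\,dt=E_j\big(1+\omega(E_j)\big). \tag{17}$$

**Proposition 2.** Let Assumptions 1–3 hold with $\alpha\ge1$, or with $\kappa=1$ and $\alpha\ge0$. From every initial state, the adaptive PI has finitely many stages, all signals are bounded, and $(x(t),u(t))\to(x^*,u^*)$.

*Proof.* During stage $j$, (3) and (4) give

$$\dot U\le-Q+C_j|\psi|. \tag{18}$$

By (17) and Lemma 1 the state is bounded during each stage. Thus each stage either ends as in (17) or lasts forever.

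Integrating $\dot U\le C|\psi|(1+|u|)$ gives $1+U(x(t_j))\le C'E_j/j$, where $C'$ depends only on the plant and on $x(0)$. Suppose there are infinitely many stages. Then the tuning of Lemma 2 is used in some stage $j>CC'$, where $C$ is the constant in (6). Along the solution with this tuning, (6) gives $|\tilde x|<E_j$ and

$$\int_{t_j}^\infty|\psi|\,dt\le\big(1+\omega(E_j)\big)\int_{t_j}^\infty\min\{1,|\psi|\}\,dt<E_j\big(1+\omega(E_j)\big).$$

So this stage never ends, which is a contradiction.

Whatever its tuning, the last stage has $\psi\in L^1$. By (18), $x$ is bounded and $Q\in L^1$. Then $u$ and $\dot x$ are bounded, and Barbalat's lemma gives $Q\to0$. Hence $x\to x^*$. By (5), $z$ converges, and so does $u$. Its limit satisfies $f(x^*)+Gu_\infty=0$, and therefore equals $u^*$. ∎

### B. Impossibility below the threshold

**Proposition 3.** Let $\kappa\ge1$, $n=p+4$ and $\phi_i(t)=t^2/2$. There are a set point $x^*$ and smooth fields $f_\gamma$, $\gamma\in[0,1]$, jointly continuous in $(\gamma,x)$, with the following properties.

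(i) Each $f_\gamma$ verifies Assumption 2 with a diagonal quadratic storage function, and verifies Assumption 3 for every $\alpha<\alpha_c$.

(ii) For every $\varepsilon>0$ there is an initial state $x_0$ such that, for every state-feedback controller, the set

$$\{\gamma:\text{the controller regulates }\dot x=f_\gamma(x)+Gu\text{ from }x_0\}$$

has outer Lebesgue measure less than $\varepsilon$.

*Proof.* *Step 1: extension to $\mathbb R^n$.* Take the data of Lemma 5, and let $f^{\mathcal M}_\gamma$ be the drift of (12). The map

$$\pi(x)=\big(x_u,\ BB^\top x_a-A(\ell)a\big)$$

is a smooth retraction of $\mathcal O\times\mathbb R^p$ onto $\mathcal M$. On $\mathcal O\times\mathbb R^p$ the vectors $\nabla H_\gamma$ and $\nabla U_\gamma$ are linearly independent, because $x_u\ne0$, $x_u^*=0$ and $x_a^*\ne0$. Hence there is a unique vector

$$\hat f_\gamma(x)\in f_\gamma^{\mathcal M}(\pi(x))+\mathrm{span}\{\nabla H_\gamma(x),\nabla U_\gamma(x)\}$$

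for which $Q_0$ and $Q$ take at $x$ the values that $f_\gamma^{\mathcal M}$ gives them at $\pi(x)$. The field $\hat f_\gamma$ is smooth and agrees with $f^{\mathcal M}_\gamma$ on $\mathcal M$.

The set $\mathcal M_1=\{x\in\mathcal M:|r|\le1/4,\ \ell\ge\ell_0+1\}$ is closed in $\mathbb R^n$. Choose a smooth $\Xi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal M_1$ and is supported in $\{x_u\in\mathcal O,\ |x-\pi(x)|<1\}$. With $f_{b,\gamma}$ given by Lemma 3, define

$$f_\gamma=\Xi\hat f_\gamma+(1-\Xi)f_{b,\gamma}.$$

This field is jointly continuous in $(\gamma,x)$, and it equals $f_{b,\gamma}$ near $0$ and near $x^*$. It has $Q_0\ge0$ everywhere, $Q>0$ away from $x^*$, and $Q\ge c|\tilde x|^2$ near $x^*$. It satisfies (13) for large $|x|$. Since $|\nabla U_\gamma|$ is comparable to $|\tilde x|$, (i) follows.

*Step 2: a common trajectory.* Call the *reference system* the system (12) with $w_\gamma$ replaced by $w_\circ$. It does not depend on $\gamma$. Let $x_0\in\mathcal M_1$ have $r=0$, $s=0$ and $\ell(0)$ so large that the bound in Lemma 4(iii) is less than $\varepsilon$.

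Fix a controller. By Zorn's lemma, its closed loop with the reference system has a maximal solution $\bar x$ from $x_0$, defined on an interval $I$ (possibly $\{0\}$). By Lemma 4(iii), $\bar x$ stays in $\mathcal M_1$, and so it stays a fixed distance away from $x^*$. Moreover, $\bar x_u$ avoids $\mathcal L_\gamma$ for all $\gamma$ outside a set of measure less than $\varepsilon$. For each such $\gamma$, Lemma 4(ii) shows that $\bar x$ is also a closed-loop solution for plant $\gamma$.

*Step 3: maximality.* Suppose that, for such a $\gamma$, the solution $\bar x$ has a proper extension $x$ for plant $\gamma$, with input $u$. Put $T=\sup I<\infty$. Since $\mathcal M_1$ is closed, the restriction of $x$ to $[0,T]$ solves the reference closed loop. Hence $T\in I$ and $x_u(T)\notin\mathcal L_\gamma$.

Drive the reference system from $x(T)$ with the input $u$. For a short time its state remains in $\mathcal M_1$ and avoids $\mathcal L_\gamma$. It therefore solves the equation of plant $\gamma$, and coincides with $x$ by uniqueness. This contradicts the maximality of $\bar x$ for the reference system.

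Thus $\bar x$ is a maximal solution for plant $\gamma$ that does not tend to $x^*$. This proves (ii). ∎

## V. ADDITIONAL REMARKS

### A. Fixed gains require the zero rows

Above the threshold, the adaptive PI cannot be replaced by a fixed one. The next statement confirms the necessity claim of [1] for fixed gains, without reference to a particular Lyapunov function.

**Proposition 4.** Let $\kappa\ge1$, $\phi_i(t)=t^2/2$ and $x_a^*\ne0$. For all $K_1,K_2\in\mathbb R^{m\times p}$ there is a smooth plant of order $p$, verifying Assumptions 1–3 with $\alpha=2$, whose closed loop with

$$u=-K_1\psi+z,\qquad \dot z=-K_2\psi$$

has an equilibrium with $x\ne x^*$.

*Proof.* Since $p>m$, there is $h\ne0$ with $K_2h=0$. Since $B$ has no zero row, a generic diagonal $D>0$ satisfies $B^\top Dh\ne0$ and $y^*=B^\top Dx^*\ne0$. Take $H=\frac12x^\top Dx$ and $u^*=y^*$.

For large $t$, the values $\bar y,\bar e$ of $y,e$ at $\bar x=x^*+th$ are nonzero. At $\bar x$, the constant field $-B\bar y$ has $Q_0=|\bar y|^2>0$ and $Q=|\bar e|^2>0$. Glue it to the field of Lemma 3 in a small neighborhood of $\bar x$. The resulting plant verifies the assumptions, and $(\bar x,\ \bar y+tK_1h)$ is a closed-loop equilibrium. ∎

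For instance, the matrix $G=\mathrm{col}(1,1)$, given as an obstruction in [1], has $\kappa=1$. No fixed PI is globally stabilizing for the whole class, but the adaptive PI regulates it whenever $\alpha\ge0$.

### B. Prior knowledge and randomization

Since $\varepsilon$ is arbitrary in Proposition 3, regulation remains impossible when $\gamma$ is restricted to any interval of positive length. By continuity, it therefore remains impossible when the storage weights and $u^*$ are known to any prescribed positive tolerance. In contrast, if $u^*$ is known exactly, the constant input $u^*$ solves the problem. If $D$ is known exactly, the PI–PBC of [2] solves it. The obstruction is thus the joint uncertainty pointed out in [1].

Randomization does not help. Apply Proposition 3 to each realization of a randomized controller. If the event of success is jointly measurable, Fubini's theorem shows that the probability of regulation from $x_0$, averaged over $\gamma$, is at most $\varepsilon$.

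### C. Scope of the result

The counterexample uses quadratic $\phi_i$, a particular set point and four un-actuated coordinates. We do not determine the threshold for every individual set point, or when the order is known to be less than $p+4$.

Proposition 2 gives boundedness and convergence under exact measurements. It does not give Lyapunov stability of the adaptive loop, or a bound on the number of tunings tried.

## VI. EXAMPLES

### A. Port-Hamiltonian systems

Let $H$ have the form and convexity properties in Assumption 2, and let $x^*$ be an assignable equilibrium of

$$\dot x=\mathcal J\nabla H-\mathcal R(\nabla H)+Gu,$$

where $\mathcal J=-\mathcal J^\top$ is constant and unknown. With $\eta=\nabla H$,

$$Q_0=\eta^\top\mathcal R(\eta),\qquad Q=(\eta-\eta^*)^\top[\mathcal R(\eta)-\mathcal R(\eta^*)].$$

Linear positive definite damping gives $\alpha=2$. Saturating friction, $\mathcal R(\eta)=\mathrm{col}(c_i\tanh\eta_i)$ with unknown $c_i>0$, gives $\alpha=1$, which lies exactly on the threshold for $\kappa\ge2$. In both cases Proposition 2 applies to every $G$ of rank $m$.

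### B. Temperature regulation

Consider the rapid thermal process studied in [1],

$$\dot T=A_1\Psi(T)+A_2T+E+Gu,$$

with $A_1,A_2,E$ unknown. We write $\Psi_i(T_i)=T_i|T_i|^3$, which agrees with the radiation law on the physical range and defines the model on all of $\mathbb R^n$. No sign constraints are imposed on $T$ or $u$.

As in [1], suppose that there is an open-loop equilibrium $\bar T$ and a matrix $P=\mathrm{diag}\{p_i\}>0$ such that

$$PA_1+A_1^\top P<0,\qquad \Gamma PA_2+A_2^\top P\Gamma\le0\quad\text{for all diagonal }\Gamma\ge0 .$$

For any $T,T'$ we have $\Psi(T)-\Psi(T')=\Gamma(T-T')$ with $\Gamma$ of this kind. Put $x=T-\bar T$ and

$$H(x)=\sum_i p_i\int_{\bar T_i}^{T_i}\big[\Psi_i(t)-\Psi_i(\bar T_i)\big]\,dt .$$

Then $Q_0\ge0$ and $Q\ge c|\Psi(T)-\Psi(T^*)|^2$. Assumptions 2 and 3 hold, with $\alpha=2$, at every assignable $T^*$ with positive entries. Neither $\psi=\Psi(T_a)-\Psi(T_a^*)$ nor $\omega$ depends on the unknown $\bar T$.

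Proposition 2 therefore gives $T(t)\to T^*$ for every heater matrix of rank $m$. This includes the case in which each heater acts on every point, whereas [1] requires that exactly $m$ points be heated directly.

## VII. CONCLUDING REMARKS

For the strictly dissipative plants of unknown order considered here, we have determined exactly when one controller can achieve global regulation. The input matrix matters only through the dimension $\kappa$ of the span of its redundant rows. No growth of the dissipation is needed when $\kappa=0$, and the critical exponent is $0$ when $\kappa=1$ and $1$ when $\kappa\ge2$. Whenever the problem is solvable, it is solved by a fixed PI or by a PI that is retuned finitely many times, using only the actuated coordinates. Below the threshold, causal controllers of any structure fail, even with full state measurement. Extending the classification to partially damped plants remains open.
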